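\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Wr}{\overrightarrow{\mathcal{W}}}
\newcommand{\Wl}{\overleftarrow{\mathcal{W}}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Association and $L^p$-distances]{Measuring association with finitely many $L^p$-distances:\\ a dichotomy at $p=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\pi$ be a coupling of two boundedly supported probability measures on $L^p[0,1]$, where $1\le p<\infty$. We say that a measure of association has finite order if it depends on $\pi$ only through the law of the interpoint distances in a sample of fixed size. Distance correlation and ball covariance are examples. We prove that some measure of finite order characterises independence if and only if $p\le 2$. Sufficiency follows from a theorem of Lyons. For necessity we construct, for every $p>2$ and every $k$, two norm-bounded random elements of $L^p[0,1]$ which are measurable functions of each other, although the two distance matrices of $k$ independent observations are exactly independent. Their Wasserstein correlation equals one in both directions. The construction is elementary. It draws on Davies' example of measures which agree on balls and on the counterexamples to the approximation problem for Banach spaces.
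\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe independent pairs $(X_1^1,X_2^1),\dots,(X_1^N,X_2^N)$ with law $\pi$, and that both coordinates take values in a metric space. Chatterjee \cite{chatterjee} asked for a coefficient of correlation with three features:
\begin{enumerate}[(i)]
\item it is no more complicated than the classical coefficients;
\item its limit is $0$ exactly under independence and $1$ exactly under functional dependence;
\item its asymptotic behaviour under independence is easy to describe.
\end{enumerate}
He gave such a coefficient for real random variables. Deb, Ghosal and Sen \cite{dgs} extended the construction to spaces which carry a characteristic kernel. Wiesel \cite{wiesel} showed that a metric is all one needs at the population level: his Wasserstein correlation takes the values $0$ and $1$ in the required cases on every Polish space, and it is invariant under isometries. See \cite{aw,cl} for later developments. Its definition involves a transport problem for each conditional law, and the known estimators converge slowly in high dimension. Wiesel compares it with a much simpler coefficient built from mean distances, and points out that the latter may fail to characterise independence in a normed space.

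This raises the question whether a better formula of the simple kind exists. The classical coefficients are functions of finitely many $U$-statistics, and this is what makes their theory easy. In a metric space the corresponding objects are $U$-statistics of the interpoint distances. Many have been proposed. Distance covariance \cite{srb} characterises independence in spaces of strong negative type \cite{lyons}, a class which does not contain $L^p$ for $p>2$. To get beyond negative type, several authors compare $\pi$ with the product of its marginals on balls centred at observations \cite{hhg,pan,wang,dcm,cd}. Their identification results require conditions on the space or on the law, and an example of Davies \cite{davies} shows that balls do not determine measures on every metric space. Each of these limitations concerns one formula, or one ball at a time in a space designed for the purpose. They leave room for a formula which uses more points at once and works in all the usual spaces of functional data.

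In this article we decide the question for the spaces $L^p[0,1]$. For $p\le2$ four points suffice, by the results of \cite{lyons}. For $p>2$ no finite number of points suffices. The failure is as strong as it can be: for each $k$, a deterministic one-to-one relation can produce exactly the same law of the distances in a sample of size $k$ as independence does. Thus, for coefficients computed from $L^p$-distances with $p>2$, feature (ii) is incompatible with the classical form of feature (i).

\section{Notation and main results}\label{sec:main}

Let $1\le p<\infty$ and let $\mathcal X=L^p[0,1]$ be the real Lebesgue space with norm $\|\cdot\|$. All probability measures on $\mathcal X$ and $\mathcal X^2$ are Borel and have bounded support. We write $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$, $(\pi_{x_1})$ for the disintegration of $\pi$ with respect to the first coordinate, $f_\#\mu$ for a pushforward, and $\mathcal W$ for the $1$-Wasserstein distance. A finite signed measure $\sigma=\sigma^+-\sigma^-$ has norm $\|\sigma\|_{\TV}$, the total mass of $|\sigma|=\sigma^++\sigma^-$. We often use that $L^p([0,1];\mathcal X)$ and the finite or countable $\ell^p$-sums of copies of $\mathcal X$ are linearly isometric to $\mathcal X$.

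If $\pi\in\Pi(\mu,\nu)$ and $\nu$ is not a point mass, the Wasserstein correlation of \cite{wiesel} is
\[
\Wr(\pi)=\frac{\int\mathcal W(\pi_{x_1},\nu)\,\mu(dx_1)}{\int\|y-z\|\,\nu(dy)\,\nu(dz)}.
\]
Exchanging the coordinates gives $\Wl(\pi)$. It is immediate that $\Wr(\mu\otimes\nu)=0$, and that $\Wr(\pi)=1$ when $\mu$-almost every $\pi_{x_1}$ is a point mass.

\begin{definition}
For independent pairs $(X_1^n,X_2^n)$ with law $\pi$, let $\mathcal D_k(\pi)$ be the joint law of the two matrices
\[
\big(\|X_1^m-X_1^n\|\big)_{m,n\le k}\qquad\text{and}\qquad\big(\|X_2^m-X_2^n\|\big)_{m,n\le k}.
\]
A functional $\pi\mapsto T(\pi)$ has \emph{order $k$} if $\mathcal D_k(\pi)=\mathcal D_k(\tilde\pi)$ implies $T(\pi)=T(\tilde\pi)$. It has \emph{finite order} if it has order $k$ for some $k\in\N$.
\end{definition}

We do not ask for any regularity of $T$. The definition covers every function of expectations of $U$-statistics of the distances, as long as their degrees are bounded. For instance, distance correlation and the Hilbert--Schmidt independence criterion with radial kernels have order $4$, and unweighted ball covariance has order $6$. Our main result is the following.

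\begin{theorem}\label{thm:dichotomy}
Let $1\le p<\infty$. The following are equivalent:
\begin{enumerate}[(i)]
\item There is a functional $T$ of finite order such that, for all boundedly supported $\mu,\nu$ on $L^p[0,1]$ and all $\pi\in\Pi(\mu,\nu)$, we have $T(\pi)=0$ if and only if $\pi=\mu\otimes\nu$.
\item $p\le2$.
\end{enumerate}
\end{theorem}

The new implication is (i)$\Rightarrow$(ii). It comes from a more precise statement.

\begin{theorem}\label{thm:coupling}
Let $2<p<\infty$ and $k\in\N$. There are a non-atomic, boundedly supported probability measure $\mu$ on $L^p[0,1]$ and a coupling $\pi\in\Pi(\mu,\mu)$ such that $(X_1,X_2)\sim\pi$ satisfies:
\begin{enumerate}[(i)]
\item Each of $X_1$ and $X_2$ is almost surely a Borel function of the other. In particular $\Wr(\pi)=\Wl(\pi)=1$.
\item For all $z_1,\dots,z_k,z_1',\dots,z_k'\in\operatorname{supp}\mu$, the vectors $(\|X_1-z_l\|)_{l\le k}$ and $(\|X_2-z_l'\|)_{l\le k}$ are independent.
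\item $\mathcal D_k(\pi)=\mathcal D_k(\mu\otimes\mu)$.
\end{enumerate}
\end{theorem}

Behind this is a fact about the geometry of $L^p$. Two functions on the sphere $\{\|x\|^p=1/2\}$ with disjoint supports are at distance one. We construct a signed measure on this sphere, close to a probability measure, which looks like a single disjointly supported function from any $k$ of its own points.

\begin{theorem}\label{thm:sphere}
Let $2<p<\infty$, $k\in\N$ and $\epsilon\in(0,1]$. There are a closed set $Z\subseteq\{x\in\mathcal X:\|x\|^p=1/2\}$ of diameter at most one and a signed measure $\sigma$ on $Z$ with $\|\sigma\|_{\TV}\le1+\epsilon$, such that
\begin{equation}\label{eq:sphere}
\int g\big(\|x-z_1\|,\dots,\|x-z_k\|\big)\,\sigma(dx)=g(1,\dots,1)
\end{equation}
for all $z_1,\dots,z_k\in Z$ and all bounded Borel functions $g:\R^k\to\R$.
\end{theorem}

The rest of the article is organised in the following way. In Section \ref{sec:discussion} we draw consequences for known coefficients, deduce Theorem \ref{thm:dichotomy} and describe where the ideas of the proof come from. Section \ref{sec:kernels} isolates the properties of $L^p$ that we use. Section \ref{sec:stars} contains the combinatorial construction, and Section \ref{sec:outlook} lists open questions. The longer proofs, including those of Theorems \ref{thm:sphere} and \ref{thm:coupling}, are in the appendix.

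\section{Discussion and literature review}\label{sec:discussion}

We first turn the signed measure into probability measures. The result says that almost disjoint populations of curves can have the same interpoint distances up to any given order.

\begin{corollary}\label{cor:populations}
Let $2<p<\infty$, $k\in\N$, $M\ge2$ and $\epsilon>0$. There are closed sets $Z_1,\dots,Z_M\subseteq\mathcal X$ of diameter at most one and probability measures $\rho_1,\dots,\rho_M$ on $E=Z_1\cup\dots\cup Z_M$ such that:
\begin{enumerate}[(i)]
\item $\rho_i(Z_i)\ge1-\epsilon$, and points of different sets $Z_i$ are at distance one.
\item For all $z_1,\dots,z_k\in E$, the law of $(\|Y-z_l\|)_{l\le k}$ for $Y\sim\rho_i$ does not depend on $i$.
\item If $Y^1\sim\rho_{i_1},\dots,Y^k\sim\rho_{i_k}$ are independent, the law of $(\|Y^m-Y^n\|)_{m,n\le k}$ does not depend on $i_1,\dots,i_k$.
\end{enumerate}
If $M=2$, then $\rho_1$ and $\rho_2$ are mutually singular.
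\end{corollary}

\begin{proof}
Take $Z$ and $\sigma$ from Theorem \ref{thm:sphere}. Since $\sigma(Z)=1$, we can arrange that $\delta:=\sigma^-(Z)\le\epsilon/M$. Let $(Z_i,\sigma_i)$ be the image of $(Z,\sigma)$ under a linear isometry onto the functions supported in $[(i-1)/M,i/M]$, and set
\[
\rho_i=\frac{1}{1+M\delta}\Big(\sigma_i+\sum_{j=1}^M\sigma_j^-\Big)=\frac{1}{1+M\delta}\Big(\sigma_i^++\sum_{j\ne i}\sigma_j^-\Big).
\]
These are probability measures which satisfy (i), and they are singular if $M=2$. Points of $E\setminus Z_i$ are at distance one from all of $Z_i$. Hence each $\sigma_i$ satisfies \eqref{eq:sphere} for all $z_1,\dots,z_k\in E$, which gives (ii). For (iii), change one index $i_n$ at a time, condition on the other observations and apply (ii).
\end{proof}

This contrasts with the theorem of Maa, Pearl and Bartoszy\'nski \cite{mpb}. Under regularity conditions in finite dimension, the laws of a single distance within and between two populations already decide whether the populations agree.

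Next we consider the coefficient
\[
T^{\|\cdot\|}(\pi)=1-\frac{\int\|y-z\|\,\pi_{x_1}(dy)\,\pi_{x_1}(dz)\,\mu(dx_1)}{\int\|y-z\|\,\nu(dy)\,\nu(dz)}
\]
of \cite{dgs,wiesel}. It uses conditionally independent copies of the response. Wiesel proves that $T^{\|\cdot\|}\le2\Wr$. In $L^p$ with $p>2$ this inequality has no converse, and additional copies do not help.

\begin{corollary}\label{cor:gini}
Let $2<p<\infty$, $k\ge2$ and $\epsilon>0$. There is a boundedly supported $\pi\in\Pi(\mu,\nu)$, with $\mu$ finitely supported, such that $\Wr(\pi)\ge1-\epsilon$ and $T^{\|\cdot\|}(\pi)=0$. Moreover, the law of the distance matrix of independent draws from $\pi_{x^1},\dots,\pi_{x^k}$ is the same for all $x^1,\dots,x^k\in\operatorname{supp}\mu$, repetitions being allowed.
\end{corollary}

\begin{proof}
Apply Corollary \ref{cor:populations} with $\epsilon/2$ and an integer $M\ge\max(2,2/\epsilon)$. Put $\pi=M^{-1}\sum_i\delta_{y_i}\otimes\rho_i$ for distinct $y_i\in\mathcal X$. Part (iii) gives the last claim, and hence $T^{\|\cdot\|}(\pi)=0$. By construction $\nu(Z_i)=1/M$. Therefore $\mathcal W(\rho_i,\nu)\ge\rho_i(Z_i)-\nu(Z_i)\ge1-\epsilon$, while the denominator of $\Wr(\pi)$ is at most one.
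\end{proof}

We now turn to tests of independence.

\begin{corollary}\label{cor:tests}
Let $\pi$ and $\mu$ be as in Theorem \ref{thm:coupling}.
\begin{enumerate}[(i)]
\item We have $\pi(B\times B')=\mu(B)\mu(B')$ whenever $B$ and $B'$ are intersections of at most $k$ balls centred in $\operatorname{supp}\mu$.
\item Let $U_N$ be a $U$- or $V$-statistic of degree $m$ whose kernel is a bounded Borel function of the two distance matrices. If $mq\le k$, the first $q$ moments of $U_N$ under $\pi$ and under $\mu\otimes\mu$ agree for every $N\ge m$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:coupling}(ii). For the second, expand the powers of $U_N$. Each term involves at most $k$ observations, so Theorem \ref{thm:coupling}(iii) applies.
\end{proof}

By (i), the discrepancies between joint and product masses of balls on which the tests of \cite{hhg,pan,wang,cd} are built all vanish at $\pi$. No choice of weights changes this. Some conditions are therefore indispensable in the identification results of these papers, even in $L^p[0,1]$.

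\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
If $p>2$ and $T$ has order $k$, Theorem \ref{thm:coupling} gives $\pi\ne\mu\otimes\mu$ with $T(\pi)=T(\mu\otimes\mu)$. So (i) fails.

If $p\le2$, then $\mathcal X$ with the metric $\|x-y\|^{p/2}$ is isometric to a subset of a separable Hilbert space \cite{schoenberg}. For random elements of separable Hilbert spaces with finite first moments, distance covariance vanishes if and only if they are independent \cite[Theorems 3.11 and 3.16]{lyons}. With $A_{mn}=\|X_1^m-X_1^n\|^{p/2}$ and $B_{mn}=\|X_2^m-X_2^n\|^{p/2}$, this distance covariance is
\[
T(\pi)=\E\big[A_{12}B_{12}+A_{12}B_{34}-2A_{12}B_{13}\big],
\]
which has order $4$.
\end{proof}

\begin{remark}
Our results concern the information contained in a bounded number of $L^p$-distances between observations. They do not apply to procedures which use the curves in other ways, for example through their $L^2$-distances. They also do not apply to the embedding of Tan, Li and Xue \cite{tlx}, which represents each point by a whole profile of distances. The restriction to centres in the support is essential, since measures on a separable Banach space which agree on all balls are equal \cite{pt}.
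\end{remark}

Finally we describe the sources of the proof. The closest earlier result is that of Davies \cite{davies}, who found two different measures on a compact metric space which agree on all balls. From him we take the plan of cancelling the mass of a ball by a small amount of mass on highly connected points, and of repeating this at infinitely many scales.

Davies uses a finite configuration at each scale. For two or more centres a finite configuration cannot play this role, because a finite matrix with square zero has trace zero (see Remark \ref{rem:trace}). Grothendieck \cite{grothendieck} showed that the corresponding question for suitably summable infinite matrices is equivalent to the approximation problem. This problem was solved in the negative by Enflo \cite{enflo}, and for subspaces of $\ell^p$ by Davie \cite{davie} when $p>2$ and by Szankowski \cite{szankowski} when $p<2$. We do not use these theorems, but we use two of their ideas. One is to pass a trace along an infinite sequence of growing blocks. The other is to gain a power with exponent $|1/2-1/p|$ from transversal partitions. The interpolation step in Lemma \ref{lem:null} is the standard polynomial method for Boolean functions; see \cite{ns}. The additional difficulty here is that all functions of $k$ distances have to cancel exactly, and that the result has to sit isometrically in $L^p$.

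\section{Realising kernels in the case $p>2$}\label{sec:kernels}

From now on $2<p<\infty$ and
\[
\gamma=\frac12-\frac1p\in\Big(0,\frac12\Big).
\]
The letter $C$ denotes constants which depend only on $p$. For $f,f'\in\mathcal X$ put
\[
b(f,f')=\|f\|^p+\|f'\|^p-\|f-f'\|^p.
\]
This quantity is additive over $\ell^p$-sums, and it vanishes if $f$ and $f'$ have disjoint supports.

\begin{definition}
Let $V$ be countable and $c:V\to[0,\infty)$. A symmetric kernel $P:V^2\to\R$ is \emph{realisable at cost $c$} if there are $f_{x,i}\in\mathcal X$, indexed by $(x,i)\in V\times\N$, such that
\[
\|f_{x,i}\|^p\le c(x)\qquad\text{and}\qquad b(f_{x,i},f_{z,j})=P(x,z)\quad\text{whenever }(x,i)\ne(z,j).
\]
\end{definition}

We use the following rules without further comment.
\begin{itemize}
\item We may assume $\|f_{x,i}\|^p=c(x)$. To achieve this, add to each $f_{x,i}$ a vector in a new $\ell^p$-summand of its own.
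\item If $P_n$ is realisable at cost $c_n$ and $\theta_n\ge0$, then $\sum_n\theta_nP_n$ is realisable at cost $\sum_n\theta_nc_n$, provided that this cost is finite at each point. To see this, rescale and take the $\ell^p$-sum.
\item A kernel and its cost may be extended by zero to a larger countable set.
\item A kernel and its cost may be pulled back along any map $V'\to V$ with $V'$ countable. Indeed, the map lifts to an injection $V'\times\N\to V\times\N$.
\end{itemize}

For $A,B\subseteq V$ we write $(\one_A\otimes\one_B)(x,z)=\one_A(x)\one_B(z)$.

\begin{lemma}\label{lem:two}
Let $A,B\subseteq V$ be disjoint and $a\in(0,1]$. Both kernels $\pm(\one_A\otimes\one_B+\one_B\otimes\one_A)$ are realisable at cost $C(a^{p-1}\one_A+a^{-1}\one_B)$.
\end{lemma}

\begin{proof}
Let $r_{x,i}\in\mathcal X$ be distinct Rademacher functions. The functions $\one_A(x)r_{x,i}$ realise $(2-2^{p-1})\one_A\otimes\one_A$ at cost $\one_A$. Since $p>2$, it follows that $-\one_A\otimes\one_A$ is realisable at cost $C\one_A$. The same holds for $B$.

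The constant functions $f_{x,i}=\pm a\one_A(x)+\one_B(x)$ realise, at cost $a^p\one_A+\one_B$, the kernel
\[
2a^p\,\one_A\otimes\one_A+2\,\one_B\otimes\one_B\pm\beta_\pm(\one_A\otimes\one_B+\one_B\otimes\one_A).
\]
Here $\beta_+=1+a^p-(1-a)^p\ge a$ and $\beta_-=(1+a)^p-1-a^p\ge a$. Cancel the first two terms by the previous paragraph and divide by $\beta_\pm$.
\end{proof}

The next lemma realises the size of an intersection of sets of size $D$ at a cost much smaller than $D$.

\begin{lemma}\label{lem:key}
Let $\Lambda$ be a finite set, partitioned into classes, and let $D\ge1$. Let two disjoint subsets of $V$ be given, the \emph{senders} and the \emph{receivers}. Suppose that each sender or receiver $x$ holds a set $S(x)\subseteq\Lambda$ with $|S(x)|\le D$. Suppose further that the set of a sender meets each class at most once, and that the set of a receiver lies in one class.

Put $P(x,z)=|S(x)\cap S(z)|$ if one of $x,z$ is a sender and the other a receiver, and $P(x,z)=0$ otherwise. Then $P$ and $-P$ are realisable at cost
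\[
c(x)=\begin{cases}CD^{-\gamma}|S(x)|&\text{if $x$ is a sender},\\ CD^{1-\gamma}\,\one_{\{S(x)\ne\emptyset\}}&\text{if $x$ is a receiver},\\ 0&\text{otherwise}.\end{cases}
\]
\end{lemma}

\begin{proof}
Both $P$ and $c$ are sums over the classes. We may therefore assume that there is only one class. We may also discard senders and receivers which hold the empty set, so that each sender holds exactly one element.

Let $(\epsilon_u)_{u\in\Lambda}$ be independent uniform signs, and let $U$ be uniform on $[0,1]$ and independent of them. If $|S|=n\ge1$, then by symmetry
\[
\E\Big[\epsilon_u\operatorname{sign}\Big(\sum_{u'\in S}\epsilon_{u'}\Big)\Big]=m_n\one_{\{u\in S\}},\qquad m_n=\frac1n\,\E\Big|\sum_{u'\in S}\epsilon_{u'}\Big|\ge\frac1{\sqrt{3n}}.
\]
The last bound is H\"older's inequality, as the sum has second moment $n$ and fourth moment at most $3n^2$. For $n\le D$ set
\[
\phi_S=\operatorname{sign}\Big(\sum_{u'\in S}\epsilon_{u'}\Big)\one_{\{U\le1/(m_n\sqrt{3D})\}},\qquad\text{so that}\qquad\sqrt{3D}\,\E[\epsilon_u\phi_S]=\one_{\{u\in S\}}.
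\]
For $i,j\in\{-1,1\}$, let $A_i$ be the set of senders whose element has sign $i$, and let $B_j$ be the set of receivers $z$ with $\phi_{S(z)}=j$. Then
\[
P=\sqrt{3D}\;\E\sum_{i,j}ij\,(\one_{A_i}\otimes\one_{B_j}+\one_{B_j}\otimes\one_{A_i}).
\]
The four random sets take finitely many values, so the expectation is a finite convex combination. Apply Lemma \ref{lem:two} with $a=D^{-1/p}$. The resulting cost is $C\sqrt D\,a^{p-1}=CD^{-\gamma}$ for a sender and $C\sqrt D/a=CD^{1-\gamma}$ for a receiver.
\end{proof}

\section{A signed measure on stars}\label{sec:stars}

In this section we build one scale of the measure $\sigma$. The idea is as follows. Take the uniform measure on the top of a tree of height one. An observer in the tree notices a random point when their paths from the root overlap. We add small corrections which move this overlap to newly created branches. We repeat this forever, so that any fixed observer eventually sees nothing.

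For branches of length $2^{-t}$, a move uses a bipartite graph whose degrees are about $D$. A round of moves changes the measure by about $2^t/D$ in total variation. By Lemma \ref{lem:key}, it can be realised in $L^p$ at a cost of about $2^{-t}D^{1-\gamma}$. Because $\gamma>0$, both quantities can be made small.

Fix an integer $t_0\ge1$. For $t\ge t_0$ put
\[
d_t=\lceil(1+\gamma)t\rceil,\qquad n_t=2(d_t+1)^2,\qquad e_t=(d_t+n_{t+1})(d_t+1)+n_{t+1}.
\]
Note that $d_t\le d_{t+1}\le d_t+2$ and $e_t=O(t^3)$.

\subsection*{The tree}
We construct a countable rooted tree whose nodes $v$ have heights $h(v)\in[0,1]$. The root $o$ has height $0$. The other nodes are divided into \emph{families}. A family $\cF$ consists of $2^n$ children of one node $o_\cF$, labelled by the words in $\F_2^n$. A node may have many families of children. Each family has a \emph{scale} $t\ge t_0$, an \emph{age} in $\{0,\dots,e_t\}$ and a \emph{weight} $\omega_\cF>0$. Its members have height $h(o_\cF)+2^{-t}$, and
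\[
I_\cF=\big[h(o_\cF),\,h(o_\cF)+2^{-t}\big)
\]
will be a dyadic interval.

We start with the complete $2^{n_{t_0}}$-ary tree with $2^{t_0}$ generations above the root. In this initial tree, the children of each node form a family of scale $t_0$ and age $0$. The families of one generation receive equal weights with sum one. Let $\alpha$ be the uniform probability measure on the top generation, which has height one.

Every family $\cF$, initial or not, now performs one step. The step creates new families, a set of nodes $\cF^+$, and a bipartite graph $G_\cF$ between $\cF$ and $\cF^+$. Let $t$ be the scale of $\cF$ and $n$ its word length. Put
\[
(a_1,a_2)=\begin{cases}(d_t,\,d_t+1)&\text{if the age of $\cF$ is less than $e_t$},\\ (d_t+n_{t+1},\,d_t)&\text{if the age of $\cF$ equals $e_t$}.\end{cases}
\]
We read the labels of $\cF$ from left to right as $(\xi,Q,\zeta)$, where $\xi\in\F_2^{a_1}$, $Q\in\F_2^{a_1\times a_2}$ and $\zeta$ is the rest of the word. We create a new family $\cF'$ of children of $o_\cF$, with weight $\omega_\cF$ and word length $n+a_2-a_1$. Its labels are written from left to right as $(\zeta,\eta,Q')$, where $\eta\in\F_2^{a_2}$ and $Q'\in\F_2^{a_1\times a_2}$. There are two cases.

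\begin{itemize}
\item \emph{Growth}, if the age is less than $e_t$. The family $\cF'$ has scale $t$, its age exceeds that of $\cF$ by one, and $\cF^+=\cF'$. For each $\eta$, the graph $G_\cF$ joins $(\xi,Q,\zeta)$ to $(\zeta,\eta,Q+\xi\eta^\top)$.
\item \emph{Splitting}, if the age equals $e_t$. The family $\cF'$ has scale $t+1$ and age $0$. Each $u\in\cF'$ receives a family $\cF_u$ of children with scale $t+1$, age $0$, word length $n_{t+1}$ and weight $\omega_\cF/|\cF'|$. We put $\cF^+=\bigcup_u\cF_u$. For each $\eta$, the graph $G_\cF$ joins $(\xi,Q,\zeta)$ to one member of $\cF_u$, where $u=(\zeta,\eta,Q+\xi\eta^\top)$. This member is the one labelled by the first $n_{t+1}$ bits of $\xi$.
\end{itemize}

Let us check that the words are long enough. A growth step reads fewer than $(d_t+1)^2$ bits $(\xi,Q)$, writes $(d_t+1)^2$ bits $(\eta,Q')$, and lengthens the word by one. A splitting step reads $e_t-n_{t+1}$ bits. By induction, a family of scale $t$ and age $i$ has word length at least $n_t+i$, and in a splitting step the rest $\zeta$ has at least $n_{t+1}$ bits. The same counts show:
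\begin{equation}\label{eq:queue}
\text{the bits $(\eta,Q')$ of a label of $\cF'$ lie in the part $\zeta$ for the step of $\cF'$.}
\end{equation}

In both cases all vertices of $G_\cF$ have the same height. The degree is constant on each side of $G_\cF$, and equals $2^{d_t}$ or $2^{d_t+1}$.

The initial families have \emph{rank} $0$, and the families created by a family of rank $r$ have rank $r+1$. A node has the rank of its family. There are finitely many families of a given rank, and they share their scale $t$ and their age. Their weights add up to $2^t$, because the total weight starts at $2^{t_0}$ and doubles at each splitting.

\subsection*{Stars}
A \emph{star} is a pair $x=(v,S)$, where $v$ is a vertex of some graph $G_\cF$ and $S$ is a possibly empty set of neighbours of $v$ in that graph. Its underlying set is $[x]=\{v\}\cup S$ and its height is $h(x)=h(v)$. Let $V$ be the countable set of stars. We identify a non-root node $v$ with the star $(v,\emptyset)$, so that $\alpha$ is a measure on $V$.

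Let $u\wedge u'$ be the highest common ancestor of two nodes, where each node counts as its own ancestor. For stars $x=(v,S)$ and $z=(v',S')$ define
\[
K(x,z)=\max_{u\in[x],\,u'\in[z]}h(u\wedge u'),\qquad H(x,z)=h(v\wedge v'),\qquad P=K-H.
\]
The formula for $K$ also makes sense for arbitrary finite nonempty sets of nodes. We have $0\le K\le1$, $K(x,x)=h(x)$ and $P(x,x)=0$.

\subsection*{Horizontal sections}
Fix $s\in[0,1)$. For a node $v$ with $h(v)>s$, let $v^s$ be its lowest ancestor of height greater than $s$. Then $h(u\wedge u')>s$ holds if and only if $u^s$ and $(u')^s$ are both defined and equal.

Let $\Lambda_r$ be the union of the families $\cF$ of rank $r$ with $s\in I_\cF$, and put $\Lambda_{-1}=\emptyset$. We define a graph $G^s$ on $\bigcup_r\Lambda_r$ as follows: for every $\cF$ with $s\in I_\cF$ and every edge $vu$ of $G_\cF$, we join $v^s$ to $u^s$. Every edge of $G^s$ connects two consecutive layers $\Lambda_r$ and $\Lambda_{r+1}$.

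A star $x=(v,S)$ from $G_\cF$ with $h(x)>s$ has the section
\[
x^s=\big(v^s,\ \{u^s:u\in S\}\setminus\{v^s\}\big).
\]
If $s\notin I_\cF$, the second component is empty. If $s\in I_\cF$, it consists of $|S|$ distinct neighbours of $v^s$ in $G^s$, all in one layer.

A \emph{scheme} for $\Lambda_r$ is a partition of $\Lambda_r$ together with two disjoint subsets of $\Lambda_{r-1}\cup\Lambda_{r+1}$, again called senders and receivers. We require that the neighbours in $\Lambda_r$ of a sender lie in pairwise different classes, and that those of a receiver lie in one class.

\begin{lemma}\label{lem:schemes}
For all $s$ and $r$ there are finitely many schemes for $\Lambda_r$, with nonnegative weights of sum at most $5$, which have the following property. Any two distinct vertices with a common neighbour in $\Lambda_r$ form a sender--receiver pair, in some order, in schemes of total weight exactly one. Moreover, $G^s$ has no cycle of length three or four.
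\end{lemma}

The construction has the two properties announced at the start of the section.

\begin{lemma}\label{lem:null}
Let $k\in\N$ and $\epsilon>0$. If $t_0$ is large enough, there is a signed measure $w$ on $V$ with $\|w-\alpha\|_{\TV}\le\epsilon$ such that
\begin{equation}\label{eq:null}
\sum_{x\in V}w(x)\,g\big(K(x,z_1),\dots,K(x,z_k)\big)=g(0,\dots,0)
\end{equation}
for all $z_1,\dots,z_k\in V$ and all bounded functions $g:\R^k\to\R$.
\end{lemma}

\begin{lemma}\label{lem:cost}
The kernel $P=K-H$ is realisable at the constant cost $C2^{-\gamma^2t_0}$.
\end{lemma}

\begin{remark}\label{rem:trace}
Let $k\ge2$ and $\epsilon<1$. Taking $g(y)=y_1y_2$ in \eqref{eq:null} shows that the matrix $(w(x)K(x,z))_{x,z\in V}$ has square zero. Its trace is $\sum_xw(x)h(x)\ge1-\epsilon$. This is impossible for a finite matrix, so the construction cannot be stopped after finitely many steps.
\end{remark}

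To prove Theorem \ref{thm:sphere} we stack infinitely many copies of $(V,w)$. The definition of realisability only prescribes $b$ on pairs of distinct vectors. On the diagonal an extra positive term appears. We arrange for this term to supply the kernels $H$ of the later copies, so that it is cancelled in turn.

\section{Outlook}\label{sec:outlook}

The measures in Theorem \ref{thm:coupling} depend on $k$ and have bounded support. Our proof does not give compact support in $L^p[0,1]$, and it does not give uniformly bounded functions. We do not know whether some finite order suffices under either restriction when $p>2$. The proof also does not cover the sequence space $\ell^p$, because Lemma \ref{lem:two} uses infinitely many Rademacher functions.

A second question is quantitative. On a given compact subset of $L^p$ one can ask how large $k$ must be for $\mathcal D_k(\pi)=\mathcal D_k(\mu\otimes\nu)$ to force $\mathcal W(\pi,\mu\otimes\nu)\le\epsilon$. An answer would indicate how fast the degree of a distance-based statistic has to grow with the desired accuracy.

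\appendix
\section{Remaining proofs}

\begin{proof}[Proof of Lemma \ref{lem:schemes}]
A node of positive rank is created in the step of exactly one family $\cF$. It is either a member $u$ of $\cF'$, or it belongs to one of the families $\cF_u$. In both cases we call the label $(\zeta,\eta,Q')$ of $u$ the \emph{tag} of the node. The definition of $G^s$ gives two facts.
\begin{itemize}
\item A vertex with label $(\xi,Q,\zeta)$ has exactly one neighbour in the next layer for each $\eta$. This neighbour has tag $(\zeta,\eta,Q+\xi\eta^\top)$.
\item The neighbours in the previous layer of a vertex with tag $(\zeta,\eta,Q')$ lie in one family. Their labels are $(\xi,Q'+\xi\eta^\top,\zeta)$, with pairwise different $\xi$.
\end{itemize}
We use three groups of schemes, one for each position of the two vertices. If $r=0$, only the second group is needed.

\emph{Both vertices in $\Lambda_{r-1}$.} Let $(a_1,a_2)$ be the parameters of the steps of rank $r-1$. Choose $(\ell,\beta)\in\F_2^{a_1}\times\F_2$ uniformly. Classify a vertex of $\Lambda_r$ with tag $(\zeta,\eta,Q')$ by the vector $(Q')^\top\ell+\beta\eta$. On the neighbours of a vertex of $\Lambda_{r-1}$ with label $(\xi,Q,\zeta)$, this vector equals
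\[
Q^\top\ell+(\xi^\top\ell+\beta)\,\eta.
\]
As a function of $\eta$ it is constant if $\xi^\top\ell+\beta=0$ and injective otherwise. We declare the vertex a receiver in the first case and a sender in the second.

Two distinct vertices of $\Lambda_{r-1}$ with a common neighbour in $\Lambda_r$ have different $\xi$. They therefore have different roles with probability exactly $1/2$. We give these schemes equal weights with sum $2$.

\emph{Both vertices in $\Lambda_{r+1}$.} Now let $(a_1,a_2)$ be the parameters of the steps of rank $r$, and choose $(\ell,\beta)\in\F_2^{a_2}\times\F_2$ uniformly. Classify a vertex of $\Lambda_r$ with label $(\xi,Q,\zeta)$ by $Q\ell+\beta\xi$. On the neighbours of a vertex of $\Lambda_{r+1}$ with tag $(\zeta,\eta,Q')$, this vector equals
\[
Q'\ell+(\eta^\top\ell+\beta)\,\xi.
\]
We declare the vertex a receiver if $\eta^\top\ell+\beta=0$ and a sender otherwise. Two distinct vertices of $\Lambda_{r+1}$ with a common neighbour in $\Lambda_r$ have different $\eta$. So equal weights with sum $2$ work again.

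\emph{One vertex on each side.} We use one scheme of weight one. Classify a vertex of $\Lambda_r$ by its family and by the part $\zeta$ of its label $(\xi,Q,\zeta)$. By the second fact above, all vertices of $\Lambda_{r+1}$ can be declared receivers.

Consider two distinct neighbours in $\Lambda_r$ of a vertex of $\Lambda_{r-1}$. Either they lie in different families $\cF_u$, or they lie in one family $\cF'$ and differ in the bits $\eta$. In the second case they are in different classes by \eqref{eq:queue}. Hence all vertices of $\Lambda_{r-1}$ can be declared senders. This proves the first claim.

A sender and a receiver have at most one common neighbour in $\Lambda_r$. Thus no two distinct vertices have two common neighbours in the same layer. Since edges join consecutive layers, every cycle of length four has two opposite vertices in the same layer. So there is no such cycle. There is no triangle either, because $G^s$ is bipartite.
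\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:null}]
\emph{Step 1: interpolation.} By Lagrange interpolation there are numbers $\kappa_0,\dots,\kappa_k$ such that $q'(0)=\sum_i\kappa_iq(i/k)$ for all polynomials $q$ of degree at most $k$. Put $C_k=\sum_i|\kappa_i|$.

For a finite set $B$ and $\tau\in[0,1]$, let $S_\tau$ contain each element of $B$ independently with probability $\tau$. Define the signed measure $\lambda_B=\sum_i\kappa_i\operatorname{Law}(S_{i/k})$ on the subsets of $B$. Then $\|\lambda_B\|_{\TV}\le C_k$. If $\Psi(S)$ depends only on the membership of at most $k$ fixed elements of $B$, then $\tau\mapsto\E\Psi(S_\tau)$ is a polynomial of degree at most $k$. Computing its derivative at zero gives
\begin{equation}\label{eq:compress}
\int\Psi\,d\lambda_B=\sum_{u\in B}\big(\Psi(\{u\})-\Psi(\emptyset)\big).
\end{equation}

\emph{Step 2: definition of $w$.} Let $v$ be a vertex of $G_\cF$ and let $B$ be its neighbourhood in that graph. Let $\lambda_{\cF,v}$ be the image of $\lambda_B$ under $S\mapsto(v,S)$. Writing $E_\cF$ for the edge set of $G_\cF$, put
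\[
\Delta_\cF=\frac1{|E_\cF|}\Big(\sum_{v\in\cF}\lambda_{\cF,v}-\sum_{v\in\cF^+}\lambda_{\cF,v}\Big),\qquad w=\alpha+\sum_\cF\omega_\cF\Delta_\cF.
\]
If $\cF$ has scale $t$, all degrees of $G_\cF$ are at least $2^{d_t}$. Hence $\|\Delta_\cF\|_{\TV}\le2C_k2^{-d_t}$. There are $e_t+1$ ranks of scale $t$, and each has total weight $2^t$. Therefore
\[
\|w-\alpha\|_{\TV}\le\sum_\cF\omega_\cF\|\Delta_\cF\|_{\TV}\le2C_k\sum_{t\ge t_0}(e_t+1)2^{-\gamma t}.
\]
This is at most $\epsilon$ for large $t_0$.

\emph{Step 3: each observer sees one neighbour.} Let $v$ and $B$ be as in Step 2, and let $z\in V$. For $S\subseteq B$, the number $K((v,S),z)$ is the maximum of $s:=K(\{v\},z)$ and the numbers $K(\{u\},z)$ with $u\in S$. We claim that at most one $u\in B$ has $K(\{u\},z)>s$.

Suppose that $u_1\ne u_2$ both have this property. Then $v,u_1,u_2$ and $z$ have heights greater than $s$. The underlying set of the section $z^s$ contains $u_1^s$ and $u_2^s$, but it does not contain $v^s$. In particular $u_i^s\ne v^s$. So $s\in I_\cF$, and $u_1^s,u_2^s$ are distinct neighbours of $v^s$ in $G^s$. If one of them is the centre of $z^s$, we obtain a triangle. Otherwise we obtain a cycle of length four. Both contradict Lemma \ref{lem:schemes}, and the claim follows.

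\emph{Step 4: telescoping.} Fix $z_1,\dots,z_k$ and $g$. For a finite nonempty set of nodes $x$ put $\Phi(x)=g(K(x,z_1),\dots,K(x,z_k))$. We evaluate $\Phi$ on stars through their underlying sets. For a finite set of nodes $A$, let $\bar\Phi(A)$ be the average of $\Phi(\{v\})$ over $v\in A$.

By Step 3, the function $S\mapsto\Phi(\{v\}\cup S)$ depends on at most $k$ elements of $B$. So \eqref{eq:compress} applies to each $\lambda_{\cF,v}$. For an edge $vu$ of $G_\cF$, the term $\Phi(\{v,u\})$ appears in $\int\Phi\,d\Delta_\cF$ once with each sign. Since the degree is constant on each side, we are left with
\[
\int\Phi\,d\Delta_\cF=\bar\Phi(\cF^+)-\bar\Phi(\cF).
\]
Define
\[
R_r=\sum_{\cF\text{ of rank }r}\omega_\cF\big(\bar\Phi(\cF)-\Phi(\{o_\cF\})\big).
\]
Summing over the generations of the initial tree gives $R_0=\int\Phi\,d\alpha-\Phi(\{o\})$.

Let $\cF$ have rank $r$. The families that it creates contribute $\omega_\cF(\bar\Phi(\cF^+)-\Phi(\{o_\cF\}))$ to $R_{r+1}$. This is clear for a growth step. For a splitting step, $\cF'$ contributes $\omega_\cF(\bar\Phi(\cF')-\Phi(\{o_\cF\}))$, and the families $\cF_u$ together contribute $\omega_\cF(\bar\Phi(\cF^+)-\bar\Phi(\cF'))$. Hence
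\[
R_{r+1}-R_r=\sum_{\cF\text{ of rank }r}\omega_\cF\int\Phi\,d\Delta_\cF.
\]

The nodes of $[z_1]\cup\dots\cup[z_k]$ have finitely many ancestors. If a family $\cF$ contains none of these ancestors, then $v\wedge u=o_\cF\wedge u$ for all $v\in\cF$ and $u\in[z_l]$. In that case $\bar\Phi(\cF)=\Phi(\{o_\cF\})$. Thus $R_r=0$ for all large $r$, and
\[
\int\Phi\,dw=\int\Phi\,d\alpha-R_0=\Phi(\{o\})=g(0,\dots,0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
Let $s\in[0,1)$, and let $x,z\in V$ have heights greater than $s$. In this proof we write their sections as $x^s=(v,S)$ and $z^s=(v',S')$. Put
\[
P^s(x,z)=\one_{\{(\{v\}\cup S)\cap(\{v'\}\cup S')\ne\emptyset\}}-\one_{\{v=v'\}}.
\]
Put $P^s(x,z)=0$ if one of the heights is at most $s$. Then $P=\int_0^1P^s\,ds$.

By Lemma \ref{lem:schemes}, adjacent vertices of $G^s$ have no common neighbour, and distinct vertices have at most one. Consequently
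\begin{equation}\label{eq:three}
P^s(x,z)=\big(\one_{\{v\in S'\}}+\one_{\{v'\in S\}}\big)-\one_{\{v\in S',\,v'\in S\}}+\one_{\{v\ne v'\}}|S\cap S'|.
\end{equation}
We split each of the three terms according to the layers. Fix $r$, let $t$ be the scale of rank $r$, and put $D=2^{d_t+1}$. The nonempty sets $S$ which occur below come from graphs $G_\cF$ with $\cF$ of rank $r-1$ or $r$. They therefore have at most $D$ elements.

\begin{enumerate}[(a)]
\item Apply Lemma \ref{lem:key} to $\Lambda_r$ with a single class. The senders are the stars whose section has its centre $v$ in $\Lambda_r$, and they hold $\{v\}$. The receivers are the stars with $\emptyset\ne S\subseteq\Lambda_r$, and they hold $S$. The sum of these kernels over $r$ is the first term of \eqref{eq:three}.

\item Apply Lemma \ref{lem:key}, with the minus sign, to the set of edges between $\Lambda_r$ and $\Lambda_{r+1}$. Classify the edges by their endpoint in $\Lambda_r$. A star takes part if $S\ne\emptyset$ and the edges from $v$ to $S$ belong to this set, and it holds these edges. It is a receiver if $v\in\Lambda_r$ and a sender if $v\in\Lambda_{r+1}$. The sum over $r$ is the second term of \eqref{eq:three}.

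\item For each scheme of Lemma \ref{lem:schemes}, apply Lemma \ref{lem:key} to $\Lambda_r$ with the partition of the scheme. A star with $\emptyset\ne S\subseteq\Lambda_r$ holds $S$ and takes the role, if any, of its centre $v$. The weighted sum of these kernels over the schemes is $\one_{\{v\ne v'\}}|S\cap S'\cap\Lambda_r|$. The sum over $r$ is the third term of \eqref{eq:three}.
\end{enumerate}

For fixed $r$, these kernels and their costs involve only nodes of ranks $r-1$, $r$ and $r+1$. Such nodes have scale at most $t+1$. Hence the kernels and costs are constant in $s$ on each dyadic interval of length $2^{-t-1}$. This exhibits $P$ as a countable sum of realisable kernels, and it remains to add up the costs.

Let $x$ be a star from $G_\cF$, where $\cF$ now has scale $t$ and rank $r_0$. For each $s<h(x)$, the star $x$ is a sender in (a) for exactly one $r$. The cost of this is at most $C2^{-\gamma t_0}$. All other costs arise only if $s\in I_\cF$ and $r\in\{r_0,r_0+1\}$. For each such $s$ they add up to at most $C2^{(1-\gamma)d_t}$, because $d_{t+1}\le d_t+2$. Integrating over $s$ and using $(1-\gamma)d_t\le(1-\gamma^2)t+1$, we bound the total cost of $x$ by
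\[
C2^{-\gamma t_0}+C2^{-t}2^{(1-\gamma)d_t}\le C2^{-\gamma^2t_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
For $j\ge1$ put $\epsilon_j=2^{-j-2}\epsilon$. By Lemmas \ref{lem:null} and \ref{lem:cost} we can choose copies $(V_j,w_j,\alpha_j,K_j,H_j,P_j)$ of the construction with three properties: \eqref{eq:null} holds, $\|w_j-\alpha_j\|_{\TV}\le\epsilon_j$, and $P_j$ is realisable at cost $\epsilon_j$. Taking $g=1$ in \eqref{eq:null} shows that $w_j(V_j)=1$.

\emph{Step 1: the product measure.} Let $\Omega=\prod_jV_j$, with the product of the discrete topologies. For $x\in\Omega$ write $x_{<j}=(x_1,\dots,x_{j-1})$. Let $\mathbb Q$ be the product of the probability measures $q_j=|w_j|/\|w_j\|_{\TV}$.

The products $\prod_{j\le J}w_j(x_j)/q_j(x_j)$ form a $\mathbb Q$-martingale. It is bounded in absolute value by $\prod_j(1+\epsilon_j)\le1+\epsilon$. Its limit is the $\mathbb Q$-density of a signed measure $w$ with $\|w\|_{\TV}\le1+\epsilon$. The marginal of $w$ on the first $J$ coordinates is $w_1\otimes\dots\otimes w_J$.

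Since $\alpha_j$ is carried by stars of height one, we have $q_j(h<1)\le\epsilon_j$. By the Borel--Cantelli lemma, $w$ is carried by
\[
\Omega_0=\{x\in\Omega:\ h(x_j)=1\text{ for all large }j\}.
\]

\emph{Step 2: names.} Put $\theta_j=1-2^{-j}$ for $j\ge0$. For $x\in\Omega_0$ define
\[
s_0(x)=0,\qquad \ell_j(x)=\theta_j-s_{j-1}(x),\qquad s_j(x)=s_{j-1}(x)+\ell_j(x)h(x_j).
\]
By induction $s_j(x)\le\theta_j$, with equality if $h(x_j)=1$. Thus $s_j(x)$ increases to one. The number $\ell_j(x)\in(0,1]$ depends only on $x_{<j}$.

For $s\in[0,1)$ let $i$ be the index with $s_{i-1}(x)\le s<s_i(x)$, and let $v$ be the centre of $x_i$. The \emph{name} of $x$ at time $s$ is
\[
\mathsf n_s(x)=\big(x_{<i},\ v^{s'}\big),\qquad\text{where } s'=\frac{s-s_{i-1}(x)}{\ell_i(x)}<h(v).
\]
We say that this name has level $i$. There are countably many names. By the definition of $H_i$, for $x,z\in\Omega_0$ we have
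\begin{equation}\label{eq:names}
\int_0^1\one_{\{\mathsf n_s(x)=\mathsf n_s(z)\}}\,ds=\sum_{i\ge1}\one_{\{x_{<i}=z_{<i}\}}\,\ell_i(x)\,H_i(x_i,z_i).
\end{equation}
If $s\ge\theta_j$, then $\mathsf n_s(x)$ has level greater than $j$, so it determines $x_1,\dots,x_j$.

\emph{Step 3: the embedding.} For $j\ge1$ consider the kernel
\[
\tilde P_j(x,z)=2^{j+1}\,\one_{\{x_{<j}=z_{<j}\}}\,\ell_j(x)\,P_j(x_j,z_j)
\]
on $V_1\times\dots\times V_j$, and put $\tilde P_0=0$. The kernel $\tilde P_j$ is a sum of multiples of $P_j$ on disjoint blocks. It is therefore realisable at cost $2^{j+1}\epsilon_j\le1/2$. Pull it back to the set of names of level greater than $j$. We obtain $f^j_{\mathsf n}\in\mathcal X$, indexed by these names, with
\[
\|f^j_{\mathsf n}\|^p=\tfrac12,\qquad b(f^j_{\mathsf n},f^j_{\mathsf n'})=\one_{\{\mathsf n=\mathsf n'\}}+\tilde P_j(\mathsf n,\mathsf n').
\]
For $\mathsf n\ne\mathsf n'$ this is the definition of realisability. For $\mathsf n=\mathsf n'$ it holds because $b(f,f)=2\|f\|^p$ and $P_j$ vanishes on the diagonal.

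Define $F:\Omega_0\to L^p([0,1];\mathcal X)\cong\mathcal X$ by
\[
F(x)(s)=f^j_{\mathsf n_s(x)}\qquad\text{for }s\in[\theta_j,\theta_{j+1}),\ j\ge0.
\]
Each $F(x)$ is a step function with countably many steps, and $\|F(x)\|^p=1/2$. The interval $[\theta_j,\theta_{j+1})$ has length $2^{-j-1}$. Integrating over $s$, and using \eqref{eq:names} and $K_j=H_j+P_j$, gives
\begin{equation}\label{eq:distance}
1-\|F(x)-F(z)\|^p=b(F(x),F(z))=\sum_{j\ge1}\one_{\{x_{<j}=z_{<j}\}}\,\ell_j(x)\,K_j(x_j,z_j).
\end{equation}
All terms on the right are nonnegative, so $F(\Omega_0)$ has diameter at most one. If $z$ agrees with $x$ in the first $J$ coordinates, the right side is at least $s_J(x)$. Hence $F$ is continuous. Let $Z$ be the closure of $F(\Omega_0)$ and put $\sigma=F_\#w$. Then $\|\sigma\|_{\TV}\le1+\epsilon$.

\emph{Step 4: cancellation.} Fix $z^1,\dots,z^k\in\Omega_0$ and a bounded continuous $G:\R^k\to\R$. Let $b_J(x,z)$ be the sum of the first $J$ terms on the right of \eqref{eq:distance}, and put
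\[
A_J=\int G\big(b_J(x,z^1),\dots,b_J(x,z^k)\big)\,w(dx).
\]
The integrand depends only on $x_1,\dots,x_J$. For $J\ge1$ and fixed $x_{<J}$, it is a bounded function of $(K_J(x_J,z_J^l))_{l\le k}$. By \eqref{eq:null}, integration with respect to $w_J$ replaces these $k$ numbers by zero. Thus $A_J=A_{J-1}$, and so $A_J=G(0,\dots,0)$ for all $J$. Dominated convergence yields
\[
\int G\big(1-\|y-z_1\|^p,\dots,1-\|y-z_k\|^p\big)\,\sigma(dy)=G(0,\dots,0)
\]
for all $z_1,\dots,z_k\in F(\Omega_0)$. A second application of dominated convergence extends this to all $z_1,\dots,z_k\in Z$. Bounded continuous functions determine finite signed measures on $\R^k$, so \eqref{eq:sphere} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
Take $E$, $\rho_1$ and $\rho_2$ from Corollary \ref{cor:populations} with $M=2$. Since $\rho_1$ and $\rho_2$ are singular, there is a Borel map $\chi:E\to\{1,2\}$ with $\rho_i(\chi=i)=1$.

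Let $U=(U_n)_{n\in\N}$ have law $\lambda=(\frac12\rho_1+\frac12\rho_2)^{\otimes\N}$ on $E^\N$. Then $\chi(U):=(\chi(U_n))_n$ is a sequence of fair coin tosses. Given $\chi(U)$, the $U_n$ are independent with laws $\rho_{\chi(U_n)}$. By Corollary \ref{cor:populations}(ii), for any fixed points $y_{n,l}\in E$,
\begin{equation}\label{eq:hidden}
\text{the array }\big(\|U_n-y_{n,l}\|\big)_{n\in\N,\,l\le k}\text{ is independent of }\chi(U).
\end{equation}

Every Borel probability measure on a Polish space is a Borel image of the coin-tossing measure. So there is a Borel map $\psi:\{1,2\}^\N\to E^\N$ with $\psi(\chi(U))\sim\lambda$. By Kolmogorov's extension theorem there are random elements $U^1,U^2,\dots$ of $E^\N$, each with law $\lambda$, such that almost surely
\begin{equation}\label{eq:chain}
U^m=\psi(\chi(U^{m+1}))\qquad\text{for all }m\ge1.
\end{equation}
These conditions determine the law of the sequence. Hence $(U^{m+1})_m$ has the same law as $(U^m)_m$. Identify $\mathcal X$ with the $\ell^p$-sum of copies of $\mathcal X$ indexed by $\N^2$, and put
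\[
X_1=\big(2^{-m-n}U_n^{2m-1}\big)_{m,n\ge1},\qquad X_2=\big(2^{-m-n}U_n^{2m}\big)_{m,n\ge1}.
\]
Let $\pi$ be the law of $(X_1,X_2)$. Its two marginals are equal, and we call them $\mu$. As $E$ is bounded and closed, $\operatorname{supp}\mu$ is bounded and consists of points of the form $(2^{-m-n}y_{m,n})$ with $y_{m,n}\in E$. The measure $\mu$ has no atoms, because $\chi(U^1)$ is a function of $X_1$.

(i) By \eqref{eq:chain}, the $U^m$ with odd index determine those with even index, and conversely.

(ii) Fix the points $z_l$ and $z_l'$. The distances $\|X_1-z_l\|$ are functions of arrays $R^1,R^3,\dots$, where $R^m$ is an array as in \eqref{eq:hidden} for $U^m$. In the same way, the distances $\|X_2-z_l'\|$ are functions of such arrays $R^2,R^4,\dots$. By \eqref{eq:hidden}, $R^m$ is independent of $\chi(U^m)$. By \eqref{eq:chain}, $\chi(U^m)$ determines $R^1,\dots,R^{m-1}$. So the arrays $R^1,R^2,\dots$ are mutually independent, which proves (ii).

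(iii) Start with $k$ independent observations from $\pi$, and replace them one at a time by independent observations from $\mu\otimes\mu$. At each replacement, condition on the other $k-1$ observations. Their coordinates lie in $\operatorname{supp}\mu$. By (ii), the distances from the remaining observation to them have the same joint law under $\pi$ and under $\mu\otimes\mu$. So no replacement changes the joint law of the two matrices, and $\mathcal D_k(\pi)=\mathcal D_k(\mu\otimes\mu)$.
\end{proof}

\end{document}
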